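# ON THE SHARPNESS OF DIAMETER BOUNDS FOR MARKOV CHAIN SIMULATION ON FINITE GROUPS

Claude

*Autonomous unpublished manuscript*

Aldous bounded the expansion and the relaxation time of a finite Cayley graph in terms of its degree $r$ and diameter $\Delta$. We construct examples showing how far such bounds can be improved. For each $\Delta\ge2$, the infimum of the vertex expansion lies in $[1/\Delta,\,1/(\Delta-1))$, and the second eigenvalue of the fastest symmetric chain on the graph has supremum exactly $\cos(\pi/2\Delta)$. For simple random walk, as $\Delta\to\infty$ and for functionals supported on a vanishing fraction of the group, the worst-case time scale of sample averages is $(\kappa+o(1))r\Delta^2$, with an explicit constant $\kappa=0.1562\ldots$. For unrestricted functionals the best constant remains open. It is at least $\kappa$, so the cycle is not the worst case.

## 1. INTRODUCTION

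Let $G$ be a finite group, and let $H=H^{-1}$ be a generating set of $r$ elements, none of them the identity. The Cayley graph joins $g$ to $gs$ for each $s\in H$. If $(X_n)$ is the stationary simple random walk on this graph, then the average $A_N=N^{-1}\sum_{n=1}^N f(X_n)$ of a functional $f:G\to\mathbb R$ satisfies

$$\operatorname{var}(A_N)\le \frac{2\tau}{N}\operatorname{var}(f),\qquad \tau=\frac1{1-\lambda},\tag{1.1}$$

where $\lambda$ is the second-largest eigenvalue of the transition matrix $P$. In his study of the Markov chain simulation method, Aldous [1] combined an estimate of this kind with two bounds involving the diameter $\Delta$:

$$\epsilon\ge\frac1{2\Delta},\qquad \tau\le 17\,r\Delta^2.\tag{1.2}$$

Here the vertex expansion $\epsilon$ is the minimum of $|\partial A|/|A|$ over sets with $0<|A|\le|G|/2$, and $\partial A$ consists of the neighbors of $A$ outside $A$. (Aldous defines the relaxation time as $-1/\log\lambda$, which is within 1 of $\tau$ when $\lambda>0$.)

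The orders of magnitude in Eq. (1.2) are correct, since the cycle of length $2\Delta$ has

$$\epsilon=2/\Delta,\qquad \lambda=\cos(\pi/\Delta),\qquad \tau\sim r\Delta^2/\pi^2 .$$

The constants have been improved several times. Babai and Szegedy [2] obtained $\epsilon\ge2/(2\Delta+1)$. Diaconis and Saloff-Coste [7] obtained

$$\tau\le r\Delta^2.\tag{1.3}$$

Lyons and Oveis Gharan [13], adapting work of Li [12] and of Judge and Lyons [10] on homogeneous manifolds, obtained $r(1-\lambda)\ge1-\cos(\pi/2\Delta)$.

None of these bounds reaches the value for the cycle. The proofs move a function until it is uncorrelated with itself, whereas on the cycle one can go twice as far and reach its negative. One might therefore suspect that the proofs are wasteful and the cycle is extremal. We show that the cycle is not extremal, and we find the sharp constant in three versions of the problem. We know of no earlier examples attaining these constants.

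### 1.1. Expansion and the Fastest Chain

The counting argument of [2] gives $\epsilon\ge1/\Delta$. For each $\Delta\ge2$, Proposition 2.1 provides a Cayley graph of diameter $\Delta$ with $\epsilon<1/(\Delta-1)$.

In a simulation we need not choose the generators with equal probabilities. Following Boyd, Diaconis and Xiao [4], let $\lambda_*$ be the minimum of the second-largest eigenvalue over all symmetric transition matrices which only hold or move along edges of the graph. Propositions 2.2 and 3.1 show that, for every $\Delta\ge2$,

$$\sup\{\lambda_*:\text{Cayley graphs of diameter }\Delta\}=\cos\frac{\pi}{2\Delta}.\tag{1.4}$$

The upper bound comes from the known argument, and the examples are the new part. For large $\Delta$, even their fastest chain relaxes about four times as slowly as the walk on a cycle of the same diameter. The degree is unrestricted in both of these results.

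### 1.2. Simple Random Walk and Rare Events

For simple random walk a less familiar number appears. Let $\omega=1.9371\ldots$ be the root in $(\pi/2,3\pi/4)$ of

$$\omega=\tan\omega\,\cos2\omega,\qquad\text{and put}\qquad \kappa=\frac{2\omega-\sin2\omega}{4\omega^3}=0.1562\ldots\tag{1.5}$$

The root is unique, because the right side of the equation decreases from $\infty$ to 0 on this interval.

Suppose that $\Delta$ is large and that $f$ vanishes outside a small fraction of $G$, as when one estimates the probability of a rare event. We prove that $\tau$ in Eq. (1.1) may then be replaced by $(\kappa+o(1))r\Delta^2$, and that no smaller constant is valid. The same constant gives the worst-case rate at which a large initial bias, measured in $L^2$, is forgotten. The precise statement is Theorem 6.1. Here both the inequality and the examples are new.

We do not determine the best constant for unrestricted $f$. What we prove about it is

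$$\kappa\le\limsup_{\Delta\to\infty}\ \sup\frac{\tau}{r\Delta^2}\le\frac4{\pi^2},\tag{1.6}$$

where the supremum is over Cayley graphs of diameter $\Delta$. The cycle gives only $1/\pi^2=0.1013\ldots$.

For functions on $G$, expectations, inner products and norms refer to the uniform distribution, and $\|\cdot\|$ is the $L^2$ norm. We write

$$f_g(x)=f(xg),\qquad \mathcal E(f)=\langle f,(I-P)f\rangle=\frac1{2r}\sum_{s\in H}\|f_s-f\|^2 .$$

## 2. PATH ARGUMENTS

We first record the standard arguments in the form we need, and settle the case of vertex expansion. The next lemma uses the method of [2], with the endpoints of the path left out of the count.

**LEMMA 2.1:** *Every finite Cayley graph satisfies $\epsilon\ge1/\Delta$.*

**PROOF:** Let $A$ and $\partial A$ have densities $a\le1/2$ and $b$. Fix a shortest word for each group element. Take $x,g$ independent and uniform, and follow the word for $g$ from $x$ to $xg$. Given $g$, each of the at most $\Delta-1$ interior vertices is uniform. If one endpoint is in $A$ and the other is outside $A\cup\partial A$, then some interior vertex is in $\partial A$. Hence $2a(1-a-b)\le(\Delta-1)b$, and

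$$\frac ba\ge\frac{2(1-a)}{\Delta-1+2a}\ge\frac1\Delta.\qquad\blacksquare$$

**Proposition 2.1:** For each $\Delta\ge2$ there is a Cayley graph of diameter $\Delta$ with $\epsilon<1/(\Delta-1)$.

**PROOF:** Put $D=\Delta-1$, and take $D$ columns of $q$ points each. Let $G=S_q\wr\mathbb Z_D$ be the group which rotates the columns and permutes each column arbitrarily. Call a set *admissible* if it has two points in one column and one point in every other column. The group is transitive on admissible sets. Fix an admissible set $S$, and join distinct $g,g'$ when $gS\cap g'S$ meets every column. This relation is invariant under left multiplication, so it defines a Cayley graph.

Given $g,g'$, choose points $x_j\in gS$ and $y_j\in g'S$ in column $j$, for $1\le j\le D$. Let $S^{(i)}$ consist of the points $y_j$ for $j<i$, the points $x_j$ for $j>i$, and two points of column $i$ which include $x_i$ and $y_i$. Consecutive members of the list $gS,S^{(1)},\ldots,S^{(D)},g'S$ meet in every column. So the diameter is at most $D+1$.

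Color a proportion $p$ of the first column red and the rest blue. Let $A$ be the set of $g$ for which all points of $gS$ in that column are red. If $g\in\partial A$, then $gS$ has one point of each color there. As $q\to\infty$, the density of $A$ and the density of this two-color event tend respectively to

$$a(p)=(1-1/D)p+p^2/D,\qquad b(p)=2p(1-p)/D .$$

The solution $p_0$ of $a(p_0)=1/2$ exceeds $1/2$, so $b(p_0)/a(p_0)<1/D$. Taking $p$ slightly below $p_0$ and $q$ large gives $\epsilon<1/D$. By Lemma 2.1 the diameter is then exactly $D+1$. $\blacksquare$

The next proposition is the angle argument of [10, 12, 13]. In part (i) we combine it with the minimax theorem, and in part (ii) we take the steps in pairs.

**Proposition 2.2:** Every finite Cayley graph satisfies

i. $\lambda_*\le\cos(\pi/2\Delta)$;

ii. $r(1-\lambda)\ge2\{1-\cos(\pi/(2\Delta+2))\}$.

**PROOF:** The second eigenvalue of a symmetric transition matrix is the maximum of its quadratic form over mean-zero unit vectors, so it is a convex function of the matrix. Averaging over left translations therefore shows that $\lambda_*$ is attained by a random walk with a symmetric step distribution on $H\cup\{1\}$. Note that $\langle f,f_s\rangle=\langle f,f_{s^{-1}}\rangle$. By the minimax theorem there is a probability measure $\nu$ on mean-zero unit vectors for which

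$$c(g)=\int\langle f,f_g\rangle\,d\nu(f)$$

satisfies $c(s)\ge\lambda_*$ for every $s\in H$.

Regard $f_g$ as a unit vector in $L^2(\nu\times G)$. The vectors belonging to $g$ and $g'$ have inner product $c(g^{-1}g')$. Since $\sum_gc(g)=0$, some $f_g$ makes an angle of at least $\pi/2$ with $f_1$. Each edge contributes an angle of at most $\arccos\lambda_*$, and the triangle inequality for angles gives (i).

For (ii), let $f$ be a unit eigenfunction for $\lambda$, and let $\theta_s$ be the angle between $f$ and $f_s$. Then $r(1-\lambda)=\sum_s(1-\cos\theta_s)$. Choose $g$ with $\langle f,f_g\rangle\le0$, and cut a shortest word for $g$ into at most $(\Delta+1)/2$ blocks of at most two letters. The angles in some block total at least $\pi/(\Delta+1)$. If that block is $ss'$, then $s^{-1}\ne s'$, so its two angles occur as different terms of the sum. The function $1-\cos\theta$ is increasing on $[0,\pi]$ and convex on $[0,\pi/2]$, and (ii) follows. A one-letter block is handled by taking the second angle to be 0. $\blacksquare$

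Part (ii) gives the upper bound in Eq. (1.6).

## 3. CAYLEY GRAPHS ON WHICH EVERY SYMMETRIC CHAIN IS SLOW

For near equality in Proposition 2.2(i) we want an orbit on a sphere which is nearly convex and has no obtuse angles. We must also control the word length of every element of the group. These two difficulties have separate remedies.

*Idea 1.* The permutations of a nonnegative vector make no obtuse angles with one another. If its entries are proportional to $j^{-1/2}$, then the great circle between two disjointly supported copies stays close to the set of its permutations. This is the "embezzling" property found by van Dam and Hayden [6] in quantum information theory.

*Idea 2.* A network of adjacent comparisons which sorts the reversed list sorts every list (see Knuth [11], Section 5.3.4). In the same way, for suitable generators of $S_n$, one extreme permutation controls the whole diameter.

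For $v\in\mathbb R^n$, write $|v|$ for the Euclidean norm and $v^*$ for the decreasing rearrangement. "Decreasing" is meant weakly, and vectors are padded with zeros when necessary. The group $S_n$ acts by $(\sigma v)(\sigma(i))=v(i)$. Put $[p]=\{1,\ldots,p\}$, and define the unit vector

$$z_L(j)=(jC_L)^{-1/2},\quad 1\le j\le L,\qquad\text{where } C_L=\sum_{j\le L}1/j .$$

**LEMMA 3.1** (van Dam and Hayden [6]): *For a fixed nonnegative vector $u\in\mathbb R^m$,*

$$\big|\,(u\otimes z_L)^*-|u|\,z_L\big|\to0\quad\text{as }L\to\infty .$$

**PROOF:** We recall their argument. Assume $|u|=1$, and put $y=(u\otimes z_L)^*$. An entry $u(i)z_L(l)$ exceeds $z_L(j)$ only if $l<u(i)^2j$. There are fewer than $j$ such entries, so $y(j)\le z_L(j)$ for $j\le L$. Hence

$$\langle y,z_L\rangle\ge\sum_{j\le L}y(j)^2\ge\sum_{i\le m}\ \sum_{l\le L/m}u(i)^2z_L(l)^2=C_{\lfloor L/m\rfloor}/C_L\to1.\qquad\blacksquare$$

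**LEMMA 3.2:** *Let $v_1,\ldots,v_k\in\mathbb R^n$ be decreasing vectors, with $v_1$ and $v_k$ supported in $[p]$. For real numbers $c_j$, put*

$$\Lambda_j=\{\sigma\in S_n:\langle v_j,\sigma v_j\rangle\ge c_j\}.$$

*If the product set $\Lambda_1\cdots\Lambda_k$ contains a permutation $\sigma$ with $\sigma[p]\cap[p]=\emptyset$, then it equals $S_n$.*

Observe that the stabilizer of $v_j$ is the case $c_j=|v_j|^2$.

**PROOF:** Let $\Gamma$ be the subgroup fixing $[p]$ pointwise, and let $\mathrm{rev}(i)=n+1-i$. The hypothesis implies $n\ge2p$, so both $\sigma$ and $\mathrm{rev}$ map $[p]$ into its complement. Thus some $\gamma\in\Gamma$ makes $\gamma\sigma$ agree with $\mathrm{rev}$ on $[p]$, and $\mathrm{rev}\in\Gamma\sigma\Gamma$. Since $\Gamma\Lambda_1=\Lambda_1$ and $\Lambda_k\Gamma=\Lambda_k$, we can write $\mathrm{rev}=\sigma_1\cdots\sigma_k$ with $\sigma_j\in\Lambda_j$.

We now use the Bruhat order on $S_n$, in which one moves down by exchanging the two entries of an inversion. Its greatest element is $\mathrm{rev}$. Two standard facts concern words in the adjacent transpositions ([3], Sections 1.4 and 2.2).

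- Every word contains a reduced subword with the same product.
- The products of the subwords of a reduced word for $\pi$ are exactly the permutations below or equal to $\pi$.

Concatenate reduced words for $\sigma_1,\ldots,\sigma_k$. By these facts every permutation is the product of a subword, and so has the form $\sigma_1'\cdots\sigma_k'$ with $\sigma_j'\le\sigma_j$.

Finally, let $v$ be decreasing, and suppose $i<i'$ and $\pi(i)>\pi(i')$. Exchanging these entries increases $\langle v,\pi v\rangle$ by

$$\{v(i)-v(i')\}\{v(\pi(i'))-v(\pi(i))\}\ge0 .$$

Therefore $\sigma_j'\in\Lambda_j$. $\blacksquare$

**Proposition 3.1:** For each $\Delta\ge2$ and $\delta>0$, some symmetric group has a Cayley graph of diameter $\Delta$ with $\lambda_*\ge\cos(\pi/2\Delta)-\delta$.

**PROOF:** Put $\theta=\pi/2\Delta$. For $n\ge2L$, let $z\in\mathbb R^n$ be $z_L$ padded with zeros, and set

$$\Lambda=\{\sigma\in S_n:\langle z,\sigma z\rangle\ge\cos\theta-\delta/2\},\qquad H=\Lambda\setminus\{1\}.$$

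Then $H=H^{-1}$. The unit vectors

$$y_j=(\cos(j\theta)\,z_L,\ \sin(j\theta)\,z_L,\ 0,\ldots,0),\qquad 0\le j\le\Delta,$$

satisfy $\langle y_{j-1},y_j\rangle=\cos\theta$. By Lemma 3.1 we can fix $L$, independently of $n$, so that $|\sigma_jz-y_j|\le\delta/4$ for suitable permutations $\sigma_j$. We may take $\sigma_0=1$ and $\sigma_\Delta z=y_\Delta$. Each $\sigma_{j-1}^{-1}\sigma_j$ then lies in $\Lambda$, and their product $\sigma_\Delta$ moves $[L]$ off itself. By Lemma 3.2 the diameter is at most $\Delta$.

Let $\bar z$ be the mean entry of $z$, and put $\eta=n\bar z^2\le L/n$. The functions $f^{(i)}(\sigma)=(\sigma z)(i)-\bar z$ have mean zero. For all $\sigma$ and all $s\in\Lambda$,

$$\sum_if^{(i)}(\sigma)^2=1-\eta,\qquad \sum_if^{(i)}(\sigma)f^{(i)}(\sigma s)=\langle z,sz\rangle-\eta\ge\cos\theta-\delta/2-\eta .$$

So every symmetric chain on the graph has second eigenvalue at least $(\cos\theta-\delta/2-\eta)/(1-\eta)$. For large $n$ this exceeds $\cos\theta-\delta$. We may assume that $\delta$ is small, and then Proposition 2.2(i) excludes a diameter less than $\Delta$. $\blacksquare$

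This completes the proof of Eq. (1.4).

## 4. A SLOW SIMPLE RANDOM WALK

To make $\tau/(r\Delta^2)$ large, we arrange that only one pair of generators $t,t^{-1}$ changes the test function. The great circles of Section 3 use a different generator at each step, so we need another way to travel. We slide a fixed profile until half of its squared mass has left its original support. The two halves are then exchanged at almost no cost, by Lemma 3.1, and the slide is run backwards.

With $\omega$ as in Eq. (1.5), the profile is

$$\psi(x)=\begin{cases}0,&x\le0,\\ \alpha\sin\omega x,&0\le x\le1,\\ \alpha\sin\omega\; e^{-\beta(x-1)},&x\ge1,\end{cases}$$

where $\alpha>0$ is given by $\alpha^2=2\omega/(2\omega-\sin2\omega)$, and $\beta=-\omega\cot\omega>0$. It is positive and continuously differentiable on $(0,\infty)$. Direct integration gives

$$\int_0^1\psi^2=\int_1^\infty\psi^2=\frac12,\qquad \rho:=\int_0^\infty(\psi')^2=\frac{\alpha^2\omega^2}2=\frac1{4\kappa}.\tag{4.1}$$

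The equation defining $\omega$ is precisely the condition that the first two integrals agree.

**LEMMA 4.1:** *For each integer $m\ge2$ there is a closed polygon, whose vertices $v_0,v_1,\ldots,v_k=v_0$ are nonnegative decreasing vectors in some $\mathbb R^{n_0}$, with the following properties.*

i. *Its length $\ell$ is at most $\sqrt\rho/m+1/m^2$, and $\big||v_0|-1\big|\le1/m$.*

ii. *For any $n\ge n_0$, let $Y_j$ be the stabilizer in $S_n$ of $v_j$ padded with zeros, and let $W=Y_0Y_1\cdots Y_{k-1}$. Then $W^m(W^{-1})^m=S_n$.*

**PROOF:** For $j\in\mathbb Z$, let $u(j)$ be the $L^2$ norm of $\psi$ on $[(j-1)/m,\,j/m]$. Then $u(j)>0$ exactly when $j\ge1$, and

$$\sum_{j\le m}u(j)^2=\sum_{j>m}u(j)^2=\frac12 .$$

The triangle inequality on each interval gives

$$\sum_j\{u(j+1)-u(j)\}^2\le\int\{\psi(x+1/m)-\psi(x)\}^2dx\le\frac\rho{m^2}.$$

Restrict $u$ to the sites $-M<j\le M$, where $M>m$, and put $v=u\otimes z_L$. This vector has $n_0=2ML$ coordinates, and its support $\Pi$ has $p=ML$ of them. Let $R$ be the permutation of coordinates which shifts the sites cyclically one place to the left. As $M\to\infty$, uniformly in $L$, we have $|v|\to1$ and $|Rv-v|\le\sqrt\rho/m+o(1)$.

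Apart from zeros and order, the restrictions of $R^mv$ to $\Pi$ and to its complement are

$$(u(m+1),\ldots,u(M))\otimes z_L\qquad\text{and}\qquad(u(1),\ldots,u(m))\otimes z_L .$$

Take first $M$ and then $L$ large. By Lemma 3.1, both decreasing rearrangements are as close as we please to $z_L/\sqrt2$. Matching coordinates of equal rank gives an involution $\iota$ which exchanges $\Pi$ with its complement and makes $|\iota R^mv-R^mv|$ as small as we please. Define $v'$ by

$$R^mv'=\tfrac12(R^mv+\iota R^mv).$$

Then $v'$ is nonnegative and arbitrarily close to $v$, and $\iota$ fixes $R^mv'$.

Let $\gamma$ be the path which passes through $v,Rv',Rv$ at times $0,\frac12,1$, is linear in between, and satisfies $\gamma(x+1)=R\gamma(x)$. One period has length at most $|Rv-v|+2|v'-v|$. Choose times $0=x_0<\cdots<x_k=1$, including $\frac12$, such that a single permutation sorts $\gamma$ throughout each $[x_j,x_{j+1}]$. This is possible because the coordinates are piecewise linear. Extend by $x_{j+k}=x_j+1$, and put $v_j=\gamma(x_j)^*$. This sequence has period $k$, and its polygon has the length of one period of $\gamma$. So (i) holds for suitable $M$ and $L$.

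For (ii), let $R$ and $\iota$ fix the extra coordinates, and read the index of $Y_j$ modulo $k$. Choose $\pi_j\in S_n$ with $\gamma(x)=\pi_j\gamma(x)^*$ on $[x_j,x_{j+1}]$. Comparing the two expressions for $\gamma(x_j)$ gives $\pi_{j-1}^{-1}\pi_j\in Y_j$.

Let $i<km$ be the index with $x_i=m-\frac12$. Since $\iota$ fixes $\gamma(x_i)=R^mv'$, we have $\pi_i^{-1}\iota\pi_i\in Y_i$. Therefore

$$\pi_0^{-1}\iota\pi_0=(\pi_0^{-1}\pi_i)(\pi_i^{-1}\iota\pi_i)(\pi_0^{-1}\pi_i)^{-1}\in Y_0Y_1\cdots Y_i\cdots Y_1Y_0 .$$

Now $\pi_0[p]=\Pi$, so this permutation moves $[p]$ off itself. Also $v_0$ is supported in $[p]$. By Lemma 3.2 the displayed product is $S_n$. It is contained in $W^m(W^{-1})^m$, because each $Y_j$ contains the identity. $\blacksquare$

Uses of the stabilizers $Y_j$ will count toward the word length. To make their cost negligible, we traverse the polygon in many small steps, inside a lamplighter group.

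**Proposition 4.1:** Given $\delta,\eta>0$, there are an integer $r$ and Cayley graphs of degree $r$ and arbitrarily large diameter with the following property. Each carries a nonzero function $f\ge0$, with support of density at most $\eta$, such that

$$\|f\|^2\ge(\kappa-\delta)\,r\Delta^2\,\mathcal E(f).\tag{4.2}$$

**PROOF:** Fix a large $m$, the polygon of Lemma 4.1, and $n\ge\max(n_0,n_0/\eta)$. For all large $J$ we can choose points $F_x$, $x\in\mathbb Z_J$, going once around the polygon, such that

$$|F_{x+1}-F_x|\le(1+1/m)\,\ell/J\quad\text{for all }x,\qquad F_x=v_j\quad\text{for }x\in I_j .$$

Here $I_0,\ldots,I_{k-1}$ are disjoint intervals of $m$ integers each, lying in this order in $\{0,\ldots,J-1\}$. Such a choice is possible because the pauses and the rounding use a number of steps which is bounded as $J\to\infty$.

Let $G=S_n\wr\mathbb Z_J$. An element $(\sigma,x)$ consists of lamps $\sigma_y\in S_n$, $y\in\mathbb Z_J$, and a position $x\in\mathbb Z_J$. The product is

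$$(\sigma,x)(\sigma',x')=\big((\sigma_y\sigma'_{y-x})_y,\ x+x'\big).$$

Let $t$ have trivial lamps and position 1. Let $K$ be the subgroup of elements $(\sigma',0)$ with $\sigma'_{-i}\in Y_j$ for $i\in I_j$, $0\le j<k$, and with all other lamps trivial. Take

$$H=(K\setminus\{1\})\cup\{t,t^{-1}\}.$$

The degree does not depend on $J$, and $\Delta\ge\lfloor J/2\rfloor$. Call $x-y$ the *phase* of lamp $y$. A step by $t$ advances all phases. A step in $K$ multiplies each lamp whose phase is in some $I_j$ on the right by an element of $Y_j$, and these elements can be chosen independently for different lamps.

To bound the diameter, apply $t$ a total of $(m+1)J$ times, and then apply $t^{-1}$ equally often. Insert a step in $K$ whenever the net number of $t$-steps is a multiple of $m$. On the outward trip the phase of each lamp runs through $0,\ldots,J-1$ at least $m$ times, and a $K$-step is available during every crossing of every $I_j$. So each lamp can be multiplied by any element of $W^m$. On the return trip it can be multiplied by any element of $(W^{-1})^m$. By Lemma 4.1(ii) we can produce any configuration of lamps. At most $J$ further steps set the position. Hence

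$$\Delta\le2\{(m+1)J(1+1/m)+1\}+J\le(2m+9)J .$$

Now put $f(\sigma,x)=(\sigma_0F_x)(1)$. Its support has density at most $n_0/n\le\eta$. Steps in $K$ do not change $f$, since $Y_j$ fixes $F_x$ for $x\in I_j$. Thus

$$\|f\|^2=\frac1{nJ}\sum_x|F_x|^2,\qquad r\,\mathcal E(f)=\|f_t-f\|^2=\frac1{nJ}\sum_x|F_{x+1}-F_x|^2 .$$

By Lemma 4.1(i), $|F_x|=1+O(1/m)$ for all $x$. It follows that

$$\frac{r\Delta^2\mathcal E(f)}{\|f\|^2}\le(2m+9)^2\ell^2\,\{1+O(1/m)\}\le4\rho+O(1/m),$$

with absolute implied constants. Since $4\rho=1/\kappa$, Eq. (4.2) holds when $m$ is large. $\blacksquare$

For this function, $\operatorname{var}(f)\ge(1-\eta)\|f\|^2$ by the Cauchy–Schwarz inequality. Since $\tau\ge\operatorname{var}(f)/\mathcal E(f)$, the lower bound in Eq. (1.6) follows.

## 5. THE MATCHING INEQUALITY

We now show that, for concentrated functions, no group does asymptotically worse than the examples just constructed.

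**Proposition 5.1:** For each $\delta>0$ there are $C$ and $\Delta_0$ such that, on every finite Cayley graph with $\Delta\ge\Delta_0$, every $f:G\to\mathbb R$ satisfies

$$\|f\|^2\le(\kappa+\delta)\,r\Delta^2\,\mathcal E(f)+C\|f\|_1^2 .\tag{5.1}$$

**PROOF:** Write $e_s=\|f_s-f\|^2=e_{s^{-1}}$ and $\Lambda=r\mathcal E(f)=\frac12\sum_se_s$. Replacing $f$ by $|f|$ does not increase $\Lambda$. If the proposition were false, there would be a sequence of graphs and functions $f\ge0$ with

$$\|f\|=1,\qquad\|f\|_1\to0,\qquad\Delta\to\infty,\qquad\Delta^2\Lambda\le1/(\kappa+\delta).$$

We obtain a contradiction by proving that $\liminf\Delta^2\Lambda\ge1/\kappa$ along this sequence.

*Step 1: following the mass.* The average of $\langle f,f_g\rangle$ over $g$ is $\|f\|_1^2$, so we can choose $g$ with $\langle f,f_g\rangle\to0$. Let $s_1\cdots s_d$ be a shortest word for $g$, and put

$$g_i=s_1\cdots s_i,\qquad B=\{f_g>f\},\qquad a_i=E[f_{g_i}^21_B].$$

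Both $a_0$ and $1-a_d$ are at most $\langle f,f_g\rangle$, so they tend to 0. With $B_i=Bg_{i-1}$, a change of variable gives

$$a_{i-1}=E[f^21_{B_i}],\qquad a_i=E[f_{s_i}^21_{B_i}].\tag{5.2}$$

In particular $|a_i-a_{i-1}|\le2\sqrt{e_{s_i}}\le2\sqrt{2\Lambda}=O(1/\Delta)$.

*Step 2: a weighted sum of increments.* Divide the steps into consecutive blocks of two, the last block possibly having one. Let $b_0=a_0$, and let $b_j$ be the value of $a_i$ at the end of block $j$. Put

$$M_j=\max(b_0,\ldots,b_j),\qquad d_j=M_j-M_{j-1}.$$

If $d_j>0$, then $b_j=M_j$ and $b_j-b_{j-1}\ge d_j$. The points $M_j$ partition an interval $[o(1),1-o(1)]$ with mesh $o(1)$.

Fix a positive continuous function $w$ on $[0,1]$, and give block $j$ the weight $c_j=w(M_j)d_j$. Write $c(i)$ for the weight of the block containing step $i$. There are at most $(\Delta+1)/2$ blocks. The Cauchy–Schwarz inequality and convergence of Riemann sums give

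$$S:=\sum_ic(i)(a_i-a_{i-1})\ \ge\ \sum_jw(M_j)d_j^2\ \ge\ \frac2{\Delta+1}\Big(\int_0^1\sqrt w+o(1)\Big)^2.\tag{5.3}$$

*Step 3: collecting the uses of each generator.* Choose a representative $s$ from each class $\{s,s^{-1}\}$. Let $n_s=2$ if $s$ is an involution, and $n_s=1$ otherwise. Then $\Lambda=\sum e_s/n_s$, summed over representatives. Let $\nu_s$ be the probability measure on $G$ with density $(f^2+f_s^2)/2$.

Put $p_i=(a_{i-1}+a_i)/2$. For a step $i$ in the class of $s$, define

$$\chi_i=\begin{cases}1_{B_i}-p_i,&s_i=s\ne s^{-1},\\ p_i-1_{B_is^{-1}},&s_i=s^{-1}\ne s,\\ \frac12(1_{B_i}-1_{B_is}),&s_i=s=s^{-1}.\end{cases}$$

By Eq. (5.2) and the change of variable $x\mapsto xs$, each set in this definition has $\nu_s$-measure $p_i$. For the same reasons, and because $E[f_s^2-f^2]=0$,

$$a_i-a_{i-1}=E[(f_s^2-f^2)\chi_i].\tag{5.4}$$

For $x,y\in[0,1]$ put $\hat x=\min(x,1-x)$ and

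$$k(x,y)=\min(\hat x,\hat y)-\hat x\hat y .$$

Then $k(x,y)\ge\frac12\min(\hat x,\hat y)\ge\hat x\hat y$. We claim that any two steps $i,i'$ in the class of $s$ satisfy

$$\Big|\int\chi_i\chi_{i'}\,d\nu_s\Big|\le k(p_i,p_{i'}).\tag{5.5}$$

If $s$ is not an involution, the integral is, up to sign, the covariance of two events of probabilities $\hat p_i$ and $\hat p_{i'}$. Such a covariance lies between $-\hat p_i\hat p_{i'}$ and $k(p_i,p_{i'})$. If $s$ is an involution, then $|\chi_i|\le\frac12$, and $\chi_i$ vanishes outside a set of measure at most $2\hat p_i$. The left side of Eq. (5.5) is then at most $\frac12\min(\hat p_i,\hat p_{i'})$. This proves the claim.

Let $\Xi_s=\sum c(i)\chi_i$, summed over the steps in the class of $s$. Use Eq. (5.4), the factorization $f_s^2-f^2=(f_s-f)(f_s+f)$, and the inequality $(f_s+f)^2\le2(f_s^2+f^2)$. Two applications of the Cauchy–Schwarz inequality give

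$$S\le\sum_s2\Big(e_s\int\Xi_s^2\,d\nu_s\Big)^{1/2},\qquad S^2\le4\Lambda\sum_sn_s\int\Xi_s^2\,d\nu_s ,$$

the sums being over representatives.

Expand the squares. A shortest word never repeats an involution consecutively, so each block contains at most $2/n_s$ steps in the class of $s$. Consequently, for each ordered pair of blocks, the factors $n_s$ attached to pairs of steps in a common class total at most 4. Also, $p_i=M_j+O(1/\Delta)$ whenever step $i$ lies in a block $j$ of positive weight. By Eq. (5.5) and the continuity of $k$,

$$S^2\le16\Lambda\Big(\iint w(x)w(y)k(x,y)\,dx\,dy+o(1)\Big).$$

Comparing this with Eq. (5.3), we obtain

$$\liminf\Delta^2\Lambda\ \ge\ \frac{\big(\int\sqrt w\big)^4}{4\iint w(x)w(y)k(x,y)\,dx\,dy}.\tag{5.6}$$

*Step 4: the choice of weight.* Let $a(x)=\int_0^x\psi^2$, which maps $[0,1]$ onto $[0,\frac12]$. Define

$$w(a(x))=w(1-a(x))=\psi(x)^{-4},\qquad0<x\le1 .$$

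This weight tends to infinity at 0 and 1. We apply Eq. (5.6) to its truncations and use monotone convergence, so it suffices to evaluate the two integrals for $w$ itself. The first is

$$\int_0^1\sqrt w=2\int_0^1\psi^{-2}\psi^2=2 .$$

For the second, let $\xi$ be a random variable with density $\psi^2$. For $x,y\in[0,1]$, the number $k(a(x),a(y))$ is the covariance of the events $\{\xi<x\}$ and $\{\xi<y\}$. By the symmetry of $w$ and $k$ about $\frac12$,

$$\iint w(x)w(y)k(x,y)\,dx\,dy=4\operatorname{var}\Big(\int_0^1\psi(x)^{-2}1_{\{\xi<x\}}\,dx\Big).$$

The function $Z=\psi'/\psi$ is continuous on $(0,\infty)$ and constant on $[1,\infty)$. On $(0,1)$ it satisfies $Z'=-\alpha^2\omega^2/\psi^2=-2\rho/\psi^2$. So the random integral equals $\{Z(\xi)-Z(1)\}/2\rho$. Moreover $EZ(\xi)=\int\psi\psi'=0$ and $EZ(\xi)^2=\rho$. The double integral is therefore $1/\rho$, and the right side of Eq. (5.6) is $4\rho=1/\kappa$. $\blacksquare$

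## 6. THE SHARP CONSTANT FOR RARE EVENTS AND INITIAL BIAS

We can now translate Propositions 4.1 and 5.1 into statements about simulation. As in [1], we treat the sampling variance and the initial bias separately, and we give the initial delay a Poisson distribution. Let $A_N$ be the average of $f$ over $N$ steps of the stationary simple random walk. For a walk with arbitrary initial distribution, let $p_t$ be the density, relative to the uniform distribution, of its position after a Poisson$(t)$ number of steps.

**THEOREM 6.1:** *Let $c>\kappa$. There are $\eta>0$, $C$ and $\Delta_0$ such that the following hold on every finite Cayley graph with $\Delta\ge\Delta_0$.*

i. *If the support of $f$ has density at most $\eta$, then for all $N\ge1$,*
$$\operatorname{var}(A_N)\le\frac{2c\,r\Delta^2}N\operatorname{var}(f).$$

ii. *For every initial distribution and all $t\ge0$,*
$$\|p_t\|^2\le C+\|p_0\|^2\exp\Big(-\frac{2t}{c\,r\Delta^2}\Big).$$

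*If $0<c<\kappa$, then each of* (i) *and* (ii) *fails on some Cayley graph with $\Delta\ge\Delta_0$, however $\eta>0$, $C$ and $\Delta_0$ are chosen.*

**PROOF:** Put $T=r\Delta^2$, $Q=I-P$ and $f^\circ=f-Ef$. Let $(\phi_u)$ be an orthonormal eigenbasis of the mean-zero functions, with eigenvalues $\lambda_u$. As in Section 4 of [1],

$$N\operatorname{var}(A_N)=\sum_u\langle f^\circ,\phi_u\rangle^2\Big\{1+2\sum_{n=1}^{N-1}(1-n/N)\lambda_u^n\Big\}.$$

The term in braces is at most $(1+\lambda_u)/(1-\lambda_u)$ when $\lambda_u\ge0$. It is at most 1 when $\lambda_u<0$, because the series alternates. In both cases it tends to $(1+\lambda_u)/(1-\lambda_u)$. Hence

$$N\operatorname{var}(A_N)\le2\langle f^\circ,Q^{-1}f^\circ\rangle,\qquad\lim_{N\to\infty}N\operatorname{var}(A_N)=2\langle f^\circ,Q^{-1}f^\circ\rangle-\operatorname{var}(f).\tag{6.1}$$

Suppose $c>\kappa$. Fix $c'\in(\kappa,c)$, and take $C$ and $\Delta_0$ from Proposition 5.1 with $\kappa+\delta=c'$.

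For (i), normalize $\|f\|=1$. Given $\theta>0$, put $\varphi=(Q+\theta/T)^{-1}f$ and $y=\langle f,\varphi\rangle$. Then $\mathcal E(\varphi)\le y$. Since $P$ contracts $L^1$, we also have $\|\varphi\|_1\le(T/\theta)\|f\|_1\le T\sqrt\eta/\theta$. By Eq. (5.1),

$$y^2\le\|\varphi\|^2\le c'Ty+C\eta T^2/\theta^2,$$

and so $y\le(c'+\sqrt{C\eta}/\theta)T$. The nonzero eigenvalues of $Q$ are at least $1/T$, by Eq. (1.3). Therefore $\langle f^\circ,Q^{-1}f^\circ\rangle\le(1+\theta)y$. Finally, $\operatorname{var}(f)\ge1-\eta$. Choosing first $\theta$ and then $\eta$ small, we deduce (i) from Eq. (6.1).

For (ii), Eq. (5.1) and $\|p_t\|_1=1$ give

$$\frac d{dt}\|p_t\|^2=-2\mathcal E(p_t)\le-\frac2{cT}\big(\|p_t\|^2-C\big),$$

and integration gives the assertion.

Now suppose $c<\kappa$. Fix $\delta>0$ with $c<\kappa-\delta$. Take $f$ from Proposition 4.1, with support of density at most $\eta'\le\eta$. By the Cauchy–Schwarz inequality and Eq. (4.2),

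$$\langle f^\circ,Q^{-1}f^\circ\rangle\ge\frac{\operatorname{var}(f)^2}{\mathcal E(f)}\ge(1-\eta')(\kappa-\delta)\,T\operatorname{var}(f).$$

By Eq. (6.1), assertion (i) fails when $\eta'$ is small, $\Delta$ is large and $N\to\infty$.

For (ii), start from $p_0=f/\|f\|_1$, so that $\|p_0\|^2\ge1/\eta'$. Jensen's inequality in the spectral expansion, together with Eq. (4.2), gives

$$\|p_t\|^2\ge\|p_0\|^2\exp\big(-2t\,\mathcal E(f)/\|f\|^2\big)\ge\|p_0\|^2\exp\Big(-\frac{2t}{(\kappa-\delta)T}\Big).$$

At $t=T$, assertion (ii) would imply $e^{-2/(\kappa-\delta)}-e^{-2/c}\le C\eta'$. This is false for small $\eta'$. $\blacksquare$

## 7. MISCELLANEOUS REMARKS

i. Apply Theorem 6.1(ii) to point masses at time $t/2$, and use the Cauchy–Schwarz inequality. This gives $\max p_t\le C+|G|\exp(-t/(cr\Delta^2))$ for every initial distribution. So for $c>\kappa$ and $\Delta\ge\Delta_0$, this expression at $t=N_0$ can replace the factor $1+\pi_*^{-1}\exp(-N_0/\tau_e)$ in Proposition 4.2 of [1]. We do not claim that $\kappa$ is optimal for starts at a single point. The use of small sets to control the early decay of $\|p_t\|$ is standard; see Goel, Montenegro and Tetali [8].

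ii. The proof of Proposition 5.1 starts by moving a function off itself, which is the device of [1] and of Coulhon and Saloff-Coste [5]. Pittet and Stankov [14] study the best constant in the isoperimetric inequality of [5] for finitely generated groups.

iii. The vector $z_L$ also appears in Green's work [9] on the width of finite transitive subsets of spheres. The generators in Proposition 3.1 are the permutations satisfying a bound on $\sum_i z(i)z(\sigma(i))$. They thus form a weighted version of the first set listed in Eq. (1.3) of [1].

iv. Our examples are very large. In Proposition 4.1 the degree stays fixed as $\Delta\to\infty$, but it depends on $\delta$ and $\eta$. We do not know the best constants for a prescribed degree such as 3.

v. The main question left open is the value of the limit in Eq. (1.6). By Proposition 5.1, a sequence of examples exceeding $\kappa$ by a fixed amount, with $\Delta\to\infty$, would need second eigenfunctions whose $L^1$ and $L^2$ norms remain comparable.

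## References

1. Aldous, D. (1987). On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Engrg. Inform. Sci.* 1: 33–46.
2. Babai, L. and Szegedy, M. (1992). Local expansion of symmetrical graphs. *Combin. Probab. Comput.* 1: 1–11.
3. Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups.* Springer, New York.
4. Boyd, S., Diaconis, P., and Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Review* 46: 667–689.
5. Coulhon, T. and Saloff-Coste, L. (1993). Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoam.* 9: 293–314.
6. van Dam, W. and Hayden, P. (2002). Embezzling entangled quantum states. arXiv:quant-ph/0201041.
7. Diaconis, P. and Saloff-Coste, L. (1993). Comparison techniques for random walk on finite groups. *Ann. Probab.* 21: 2131–2156.
8. Goel, S., Montenegro, R., and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11: 1–26.
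9. Green, B. (2020). On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169: 551–578.
10. Judge, C. and Lyons, R. (2017). Upper bounds for the spectral function on homogeneous spaces via volume growth. arXiv:1704.01108.
11. Knuth, D. (1973). *The Art of Computer Programming*, Vol. 3. Addison-Wesley, Reading, Mass.
12. Li, P. (1980). Eigenvalue estimates on homogeneous manifolds. *Comment. Math. Helv.* 55: 347–363.
13. Lyons, R. and Oveis Gharan, S. (2017). Sharp bounds on random walk eigenvalues via spectral embedding. arXiv:1211.0589.
14. Pittet, C. and Stankov, B. (2022). Coulhon Saloff-Coste isoperimetric inequalities for finitely generated groups. arXiv:2211.03227.
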